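\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\obs}{{\mathrm{obs}}}
\newcommand{\miss}{{\mathrm{miss}}}
\newcommand{\cond}{{\mathrm{cond}}}
\newcommand{\cor}{{\mathrm{cor}}}
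\newcommand{\kc}{\kappa_{\mathrm{c}}}
\newcommand{\ko}{\kappa_{\mathrm{o}}}
\newcommand{\ab}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}\newcommand{\sbb}{\mathbf{s}}
\newcommand{\ub}{\mathbf{u}}\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ab}{\mathbf{A}}\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Qb}{\mathbf{Q}}\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\bmu}{\bm{\mu}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bdelta}{\bm{\delta}}\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}\newcommand{\bL}{\bm{\Lambda}}

\title{Diffusion Transformers for Imputation:\\ A Short Proof of Statistical Efficiency}
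\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion transformer imputes a time series by sampling its missing frames given the observed ones. For Gaussian process data with $H$ frames of dimension $d$, the main theorem of \citet{ye} states that score matching on $n$ sequences learns this conditional law with expected total variation error $\tilde\cO(\sqrt{Hd^2\kc^5\ko^2/n})$. Here $\kc$ and $\ko$ are the condition numbers of the conditional and observed covariances. We give a short proof for the same estimator and network family, and improve $\kc^5\ko^2$ to $(\kc\ko)^{3/2}$. Two observations shorten the argument. First, ReLU attention performs every operation of a linear solver exactly. Second, the total variation error is controlled by a score error capped at one, which passes from the sample to the population by elementary uniform convergence. The proof needs no approximate multiplication, no truncation of the data, and no Bernstein condition.
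\end{abstract}

\section{Introduction}

Recorded time series are often incomplete, and conditional diffusion models have become a standard way to fill the gaps \citep{tashiro}. They return a distribution over the missing values, so it is natural to measure their error by the distance to the true conditional law. \citet{ye} study this distance for diffusion transformers trained on Gaussian process data. Their main result, Theorem~2, states an $n^{-1/2}$ rate in which the missing pattern enters through two condition numbers.

Their argument uses sixteen lemmas, and two choices account for most of its length. First, scalar--vector products are approximated by feedforward layers, so errors must be followed through each step of two nested loops. Second, the sampler is analyzed through the population $L^2$ risk of the score, which requires truncating the data and bounding the loss. The second choice also loses a factor of the early-stopping time $t_0$. Their Corollary~2 bounds the risk by a multiple of $1/(nt_0)$, and at the prescribed $t_0\propto n^{-1/2}$ this yields only $n^{-1/4}$ in total variation. We therefore ask:
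\begin{center}
\it Can a transformer run the linear solver with no arithmetic error?

Does a total variation guarantee need the population risk of the learned score?
\end{center}
The answers are yes and no, respectively, and together they give a short proof of the stated $n^{-1/2}$ rate. The paper has three parts.

\medskip
\noindent$\bullet$ {\bf Exact Unrolling}. Three exact operations, each one attention layer, suffice to compute the conditional score to any accuracy (Theorem~\ref{thm:approx}). The error analysis is a single matrix perturbation.

\noindent$\bullet$ {\bf Capped Score Error}. A three-step argument bounds the total variation error by the approximation error and the metric entropy (Proposition~\ref{prop:oracle}). It depends only logarithmically on $t_0$ and the output range.

\noindent$\bullet$ {\bf Sample Complexity}. Combining the two gives the theorem of \citet{ye} with smaller powers of both condition numbers (Theorem~\ref{thm:main}). We use none of their lemmas.

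\medskip
\noindent{\bf Notations}~ The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\kappa(\Ab)=\lambda_{\max}(\Ab)/\lambda_{\min}(\Ab)$, and $a\wedge b=\min\{a,b\}$. Constants in $\lesssim$ and $\cO$ are absolute, and $\tilde\cO$ also omits logarithmic factors. An $\varepsilon$-net of a class is a subset within distance $\varepsilon$ of every member.

\section{Related Work}

The closest work is \citet{ye}, which builds on the unconditional theory of \citet{fu}. We know of no other proof of their theorem. We take from these papers the model, the plan of unrolling two nested linear solves, and the idea of reading the kernel from inner products of time embeddings. Unrolling gradient descent with ReLU attention appears in \citet{bai}. Chebyshev step sizes are classical \citep{young}, and \citet{oswald} implement Chebyshev iteration in linear attention. \citet{yan} and \citet{kang} unroll Richardson iteration for in-context kernel problems.

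Statistical analyses of diffusion models usually bound the population score risk, as in \citet{oko} and the concise treatment of \citet{steph}. The idea that an outlier-robust score error suffices for total variation, and removes the polynomial dependence on early stopping, is due to \citet{gupta}. They train a separate network at each time, use a quantile error, and obtain a slower rate in $n$. \citet{kumar} bound the in-sample error of a jointly trained network and then generalize under a hypercontractivity assumption. We also start from the in-sample error, but cap its time integral so that no such assumption is needed.

The tools we combine are known. Our comparison of diffusions is an instance of the Hellinger-process bounds of \citet{kls}, and we prove it by the stopping argument of \citet{lenglart}. The in-sample bound is the offset argument for least squares \citep{liang}. The entropy bound uses the layerwise sign counting of \citet{bmm}, which \citet{yang} apply to hard attention.

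\section{Gaussian Process Imputation with Conditional Diffusion Models}

This section recalls the setting of \citet{ye}.

\subsection{Data and Missing Patterns}

A sequence $\xb=(\xb_1,\dots,\xb_H)\in\R^{Hd}$ has law $\cN(\bmu,\bS)$ with $\bS=\bG\otimes\bL$. Each frame has covariance $\bL$, so $\Gamma_{ii}=1$.

\begin{assumption}\label{ass}
The matrices $\bG$ and $\bL$ are positive definite. There are embeddings $\eb_1,\dots,\eb_H\in\R^{d_e}$ of norm $r$ such that $\|\eb_i-\eb_j\|$ is an injective function of $|i-j|$, and $\Gamma_{ij}$ is a function of $\|\eb_i-\eb_j\|$.
\end{assumption}

Thus $\eb_i^\top\eb_j$ takes $H$ distinct values, determines $\Gamma_{ij}$, and attains its maximum $r^2$ only at $i=j$. Let $\Delta$ be the smallest gap between these values.

A mask $(\tau_1,\dots,\tau_H)\in\{0,1\}^H$ splits $\xb$ into two nonempty parts, $\xb_\obs$ (where $\tau_i=1$) and $\xb_\miss$. The mask is independent of $\xb$ and has an arbitrary law, possibly a point mass. We regard it as part of both $\xb$ and $\xb_\obs$. Write $\bS_\obs$, $\bS_\miss$ and $\bS_\cor=\operatorname{Cov}[\xb_\obs,\xb_\miss]$ for the corresponding blocks of $\bS$. The target law is $P(\cdot\mid\xb_\obs)=\cN(\bmu_\cond,\bS_\cond)$, where
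\[
\bmu_\cond=\bmu_\miss+\bS_\cor^\top\bS_\obs^{-1}(\xb_\obs-\bmu_\obs),\qquad
\bS_\cond=\bS_\miss-\bS_\cor^\top\bS_\obs^{-1}\bS_\cor .
\]
Taking extrema over the masks of positive probability, define
\begin{gather*}
\kc=\max\kappa(\bS_\cond),\qquad
\ko=\frac{\max\lambda_{\max}(\bS_\obs)}{\min\lambda_{\min}(\bS_\obs)},\\
\omega=\max\big\{Hd,\ d_e,\ r,\ \Delta^{-1},\ \|\bmu\|,\ \|\bS\|,\ \max\|\bS_\obs^{-1}\|,\ \max\|\bS_\cond^{-1}\|\big\}\ge2 .
\end{gather*}
The scale $\omega$ enters the network size and the rate only through its logarithm.

\subsection{Diffusion Transformers}

Run the process $\mathrm d\vb_t=-\frac12\vb_t\dd t+\mathrm d\wb_t$ from $\vb_0=\xb_\miss$, and let $P_t$ be the law of $\vb_t$ given $\xb_\obs$. Put $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. Then $P_t=\cN(\alpha_t\bmu_\cond,\Cb_t)$, and its score is
\begin{equation}\label{eq:score}
\sbb^*(\vb,\xb_\obs,t)=\Cb_t^{-1}(\alpha_t\bmu_\cond-\vb),\qquad \Cb_t=\alpha_t^2\bS_\cond+\sigma_t^2\Ib .
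\end{equation}
Given a score network $\sbb$, the sampler starts from $\cN(\mathbf 0,\Ib)$ and solves
\begin{equation}\label{eq:back}
\mathrm d\bar\vb_u=\big[\tfrac12\bar\vb_u+\sbb(\bar\vb_u,\xb_\obs,T-u)\big]\dd u+\mathrm d\bar\wb_u,\qquad 0\le u\le T-t_0 .
\end{equation}
Here $\wb$ and $\bar\wb$ are Brownian motions.

A network in $\cT(D,L,M,B,R)$ consists of an encoder, $L$ blocks and a decoder. As in Appendix~B.2 of \citet{ye}, the encoder forms $\Yb\in\R^{D\times H}$ with columns
\begin{equation}\label{eq:enc}
\yb_i=\big[\text{frame $i$ of $(\xb_\obs,\vb)$};\ \eb_i;\ \eta_t,\ \alpha_t,\ \sigma_t^2,\ \alpha_t^2,\ 1,\ \tau_i,\ 1-\tau_i;\ \mathbf 0\big],\qquad
\eta_t=\frac{2}{\lambda_{\min}(\Cb_t)+\lambda_{\max}(\Cb_t)} .
\end{equation}
(They also store a second copy of $\xb_\obs$, which we do not need.) Each block applies the two layers
\[
\Yb\mapsto\Yb+\sum_{m=1}^M\Vb^m\Yb\relu\big((\Qb^m\Yb)^\top\Kb^m\Yb\big),\qquad
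\Yb\mapsto\Yb+\Wb_1\relu(\Wb_2\Yb+\bb_2\mathbf 1^\top)+\bb_1\mathbf 1^\top,
\]
with $D\times D$ weight matrices of Frobenius norm at most $B$. The decoder reads $d$ fixed rows at the missing positions, which gives the \emph{raw output} $\ub$. It then projects $\ub$ onto the ball of radius $R_t\le R$, where $R_t$ is a prescribed continuous function of $t$, possibly constant.

\section{Conditional Score Approximation via Exact Unrolling}

The score \eqref{eq:score} contains two inverses, $\bS_\obs^{-1}$ and $\Cb_t^{-1}$. We replace both by the same classical iteration.

\begin{lemma}[Chebyshev iteration]\label{lem:cheb}
Let $0<a\le b$, $\delta\in(0,1)$ and $K=\lceil\sqrt{b/a}\log(2/\delta)\rceil$. There are $\theta_1,\dots,\theta_K\in[1/b,1/a]$ such that, for every symmetric $\Ab$ with spectrum in $[a,b]$, the iteration
\[
\ub^{(0)}=\mathbf 0,\qquad \ub^{(k)}=\ub^{(k-1)}+\theta_k(\bb-\Ab\ub^{(k-1)})
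\]
returns $\ub^{(K)}=\Gb\bb$, where $\Gb$ is a polynomial in $\Ab$ and $\|\Gb-\Ab^{-1}\|\le\delta/a$.
\end{lemma}

The proof is in Appendix~\ref{app:cheb}. To unroll the iteration, a network must multiply vectors by input-dependent scalars such as $\alpha_t^2$. An attention head already multiplies a value by a weight. If each token attends only to itself, with the desired scalar as its weight, the product is exact. This gives the following result.

\begin{theorem}\label{thm:approx}
Under Assumption~\ref{ass}, for every $\epsilon\in(0,1)$ there is a transformer with
\[
D=\cO(d+d_e),\qquad L=\cO\big(\sqrt{\kc\ko}\,\log^2(\omega/\epsilon)\big),\qquad M=H,\qquad B=\sqrt D
\]
whose raw output satisfies
\[
\|\ub-\sbb^*(\vb,\xb_\obs,t)\|\le\frac{\epsilon}{\omega}\big(1+\|\vb\|+\|\xb_\obs\|\big)
\]
for all $t>0$, all masks of positive probability, and all $\vb$ and $\xb_\obs$.
\end{theorem}

Appendix~\ref{app:approx} contains the proof. On the region $\|\vb\|,\|\xb_\obs\|=\cO(\sqrt{Hd})$ used by \citet{ye}, the error is $\cO(\epsilon)$. Since the bound holds on the whole space, we can integrate it directly.

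\section{Capturing the Conditional Distribution}

Given $n$ independent masked sequences $\xb^{(1)},\dots,\xb^{(n)}$, let $\hat\sbb$ minimize over $\cT$ the denoising loss
\begin{equation}\label{eq:loss}
\hL(\sbb)=\frac1n\sum_{i=1}^n\int_{t_0}^T\E_{\zb\sim\cN(\mathbf 0,\Ib)}\big\|\sbb(\alpha_t\xb^{(i)}_\miss+\sigma_t\zb,\xb^{(i)}_\obs,t)+\zb/\sigma_t\big\|^2\dd t .
\end{equation}
The sign is the one in Appendix~D of \citet{ye}. We take $\hat\sbb$ to be measurable in the data; minimizing to within $1/n$ would serve equally well. Let $\hat P_{t_0}(\cdot\mid\xb_\obs)$ be the output law of \eqref{eq:back} with $\sbb=\hat\sbb$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and $n\ge4$. Put $\lambda=1\wedge\min\lambda_{\min}(\bS_\cond)$ and $S=1+\|\bS\|+\|\bmu\|^2/(Hd)$. Take $D,L,M,B$ from Theorem~\ref{thm:approx} with $\epsilon=n^{-1/2}$, and set
\[
t_0=\frac{\lambda}{\sqrt{nS}},\qquad T=\log(nS),\qquad R=\frac{3\sqrt{Hd}}{\sigma_{t_0}^{2}},\qquad
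\frac{\sqrt{Hd}+\sqrt{2\log n}}{\sigma_t}\le R_t\le R .
\]
Then, in expectation over the training data and a fresh $\xb_\obs$,
\[
\E\,\TV\big(P(\cdot\mid\xb_\obs),\hat P_{t_0}(\cdot\mid\xb_\obs)\big)\lesssim
\sqrt{\frac{H(d+d_e)^2(\kc\ko)^{3/2}}{n}}\;\log^{9/2}(n\omega).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The constant radius $R_t=R$ is allowed, because $\sigma_{t_0}^{-1}\ge n^{1/4}$.

\begin{remark}[Recovering the original statement]
For a fixed mask, $\kc=\kappa(\bS_\cond)$ and $\ko=\kappa(\bS_\obs)$. \citet{ye} count $d_e$ as $\cO(d)$, and their Appendix~A normalizes $\bmu=\mathbf 0$ and $\|\bG_\obs\|,\|\bG_\miss\|,\|\bL\|=\cO(1)$. Under these conventions $S=\cO(1)$, since $\|\bG\|\le\|\bG_\obs\|+\|\bG_\miss\|$. Hence $T=\cO(\log n)$ and $t_0=\cO(\lambda_{\min}(\bS_\cond)n^{-1/2})$, as they prescribe. For random masks we have $\ko\lesssim\max\kappa(\bS_\obs)$, since $\|\bL\|\le\|\bS_\obs\|\lesssim\|\bL\|$. So Theorem~\ref{thm:main} implies their rate $\tilde\cO(\sqrt{Hd^2\kappa^5(\bS_\cond)\kappa^2(\bS_\obs)/n})$.

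Their architecture is specified by an existence statement with upper bounds on $D,L,M,B,R$. Ours meets all five bounds, up to the scale parameters inside $\log\omega$. It uses depth $\tilde\cO(\sqrt{\kc\ko})$ where they allow $\tilde\cO(\kc^2\ko)$. For any larger architecture, the same proof gives $\tilde\cO(\sqrt{MD^2L^3/n})$.
\end{remark}

The statistical part of the proof concerns the score error attached to one sequence,
\[
q_\sbb(\xb)=\int_{t_0}^T\E_\zb\big\|(\sbb-\sbb^*)(\alpha_t\xb_\miss+\sigma_t\zb,\xb_\obs,t)\big\|^2\dd t,
\qquad \cR(\sbb)=\E_\xb\, q_\sbb(\xb).
\]
The risk $\cR(\hat\sbb)$ is hard to control, because $q_{\hat\sbb}$ can be huge on rare sequences. Such sequences add no more than their probability to a total variation distance. We therefore work with $1\wedge\sqrt{q_\sbb}$, and obtain the following inequality.

\begin{proposition}\label{prop:oracle}
Let $0<t_0\le1\le T$ and $J=T+\log(1/t_0)$. Suppose that, for every probability measure $\nu$ on inputs $(\vb,\xb_\obs,t)$, the class $\cT$ has a $(n\sqrt{HdT})^{-1}$-net in $L^2(\nu)$ of size at most $N$, where $N\ge3$. Then
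\[
\E\,\TV(P_{t_0},\hat P_{t_0})\lesssim\E\,\TV\big(P_T,\cN(\mathbf 0,\Ib)\big)+\sqrt{\inf_{\sbb\in\cT}\cR(\sbb)+\frac{J\log N}{n}} .
\]
\end{proposition}

We prove it in Appendix~\ref{app:oracle}. The output range $R$ appears only through $\log N$.

\section{Conclusion and Discussion}

The statistical efficiency of diffusion transformers for Gaussian imputation follows from an exactly unrolled linear solver and a least squares argument. Theorem~\ref{thm:main} also gives average coverage: any region with $\hat P_{t_0}$-mass at least $1-\alpha$ contains $\xb_\miss$ with probability at least $1-\alpha$ minus the stated error. We do not bound $\cR(\hat\sbb)$, and we do not revisit the pointwise coverage corollary of \citet{ye}.

Two questions remain. Their encoder, which we keep, supplies a step size $\eta_t$ that depends on the covariance, and it would be preferable to learn it. We also do not know whether a polynomial dependence on the condition numbers is necessary for this estimator.

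\appendix

\section{Proof of Lemma~\ref{lem:cheb}}\label{app:cheb}

By induction, $\Ab^{-1}\bb-\ub^{(K)}=p(\Ab)\Ab^{-1}\bb$ with $p(x)=\prod_k(1-\theta_kx)$. So it suffices to make $|p|\le\delta$ on $[a,b]$. If $a=b$, take $\theta_k=1/a$. Otherwise let $T_K$ be the Chebyshev polynomial and take
\[
p(x)=T_K\Big(\frac{b+a-2x}{b-a}\Big)\Big/\,T_K\Big(\frac{b+a}{b-a}\Big).
\]
It has $p(0)=1$ and $K$ roots $1/\theta_k\in[a,b]$. On $[a,b]$ the numerator is at most $1$ in absolute value. The denominator is at least $\frac12\big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\big)^K\ge\frac12e^{K\sqrt{a/b}}\ge1/\delta$. \qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

The spectra of $\bS_\obs$, $\bS_\cond$ and $\Cb_t$ lie in $[1/\omega,\omega]$. Hence $\eta_t\le\omega$ and $\kappa(\Cb_t)\le\kc\le\omega^2$.

\subsection{Three Exact Operations}

A \emph{register} is a block of $d$ rows of $\Yb$, read as a vector $\ab=(\ab_1,\dots,\ab_H)\in\R^{Hd}$. The encoder puts the data in one register and zeros in the others. A \emph{feature} is one of the seven scalar rows in \eqref{eq:enc}. Every feature takes values in $[0,\omega]$.

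\begin{lemma}\label{lem:ops}
Let $\ab,\bb$ be registers, possibly equal, let $g$ be a feature, and let $c\in\R$. Each of the updates
\[
\text{\rm(i)}\ \ \ab_j\leftarrow\ab_j+c\,g_j\bb_j\ \text{ for all }j,\qquad
\text{\rm(ii)}\ \ \ab\leftarrow\ab+\bmu,\qquad
\text{\rm(iii)}\ \ \ab\leftarrow\ab+\bS\bb
\]
is performed exactly by one attention layer that leaves the other rows unchanged. The layer has at most $H$ heads, and its weights have entries of size at most $(1+|c|)\omega^{\cO(1)}$.
\end{lemma}

\begin{proof}
With $\Qb=\Ib$, a head adds $\sum_i\relu(\yb_i^\top\Kb\yb_j)\Vb\yb_i$ to token $j$. The bilinear form and the value may contain linear and constant terms, since every token has a coordinate equal to $1$. For $i\ne j$ we have $\eb_i^\top\eb_j\le r^2-\Delta$, so
\[
\relu\big(g_j+\omega\Delta^{-1}(\eb_i^\top\eb_j-r^2)\big)=g_j\mathbf 1\{i=j\}.
\]
One head with this weight and value $c\bb_i$ gives (i). For (ii), head $h$ uses $g=1$, the constant vector $\eb_h$ in place of $\eb_i$, and the constant value $\bmu_h/H$.

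For (iii), let $u_1<\dots<u_H$ be the values of $\eb_i^\top\eb_j$, and let $u_0=u_1-\Delta$. Interpolating the kernel linearly between these points, with value $0$ at $u_0$, gives
\[
\Gamma_{ij}=\sum_{h=1}^Hc_h\relu(\eb_i^\top\eb_j-u_{h-1}).
\]
Here $|c_h|\le4/\Delta$, because $|\Gamma_{ij}|\le1$. Head $h$ uses the $h$-th ReLU and the value $c_h\bL\bb_i$.
\end{proof}

\subsection{Constructing the Transformer}

\paragraph{Step 1: The algorithm and its error.}
Put $\delta=\epsilon/(12\omega^9)$, $\rho=1+\|\vb\|+\|\xb_\obs\|$ and $\bb=\alpha_t\bmu_\cond-\vb$. Then $\sbb^*=\Cb_t^{-1}\bb$, $\|\bb\|\le2\omega^3\rho$ and $\|\sbb^*\|\le2\omega^4\rho$.

Apply Lemma~\ref{lem:cheb} to $\bS_\obs$ on the interval $[\min\lambda_{\min}(\bS_\obs),\max\lambda_{\max}(\bS_\obs)]$. This gives a symmetric $\Gb$ with $\|\Gb-\bS_\obs^{-1}\|\le\delta\omega$. Define $\tilde\Cb$ and $\tilde\bb$ by substituting $\Gb$ for $\bS_\obs^{-1}$ in $\Cb_t$ and $\bb$. Then $\tilde\Cb$ is symmetric, and
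\[
\|\tilde\Cb-\Cb_t\|\le\delta\omega^3,\qquad\|\tilde\bb-\bb\|\le\delta\omega^3\rho,\qquad\|\tilde\Cb^{-1}\|\le2\omega .
\]
The spectrum of $\eta_t\Cb_t$ lies in $[1/\kc,2]$, so that of $\eta_t\tilde\Cb$ lies in $[1/(2\kc),3]$. Apply Lemma~\ref{lem:cheb} on the latter interval, with matrix $\eta_t\tilde\Cb$ and right-hand side $\eta_t\tilde\bb$. The result $\ub$ satisfies
\begin{align*}
\|\ub-\sbb^*\|&\le\|\ub-\tilde\Cb^{-1}\tilde\bb\|+\big\|\tilde\Cb^{-1}\big(\tilde\bb-\bb+(\Cb_t-\tilde\Cb)\sbb^*\big)\big\|\\
&\le2\kc\delta\cdot\omega\cdot3\omega^3\rho+2\omega\,(\delta\omega^3\rho+2\delta\omega^7\rho)
\le12\delta\omega^8\rho=\epsilon\rho/\omega .
\end{align*}

\paragraph{Step 2: Width and depth.}
Update (i) can clear, copy and add registers, multiply them by constants or features, and restrict them to the observed or missing frames. Restricting before and after (iii) multiplies by any of the four blocks of $\bS$, and (ii) supplies the mean. One inner iteration therefore takes $\cO(1)$ attention layers. Forming $\tilde\bb$ or multiplying by $\tilde\Cb$ takes $\cO(\sqrt{\ko}\log(2/\delta))$ layers, and there are $\cO(\sqrt{\kc}\log(2/\delta))$ outer iterations. This gives the stated $L$.

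Scratch registers are cleared and reused, so $\cO(1)$ registers suffice and $D=\cO(d+d_e)$. All feedforward weights are zero. Neither interval in Step~1 depends on $t$ or the mask, so the same weights serve all inputs.

\paragraph{Step 3: Weight norms.}
The step sizes are at most $2\omega^2$. Hence all Frobenius norms are at most $4^k$ for an integer $k=\cO(\log\omega)$. Multiply $\Yb$ by $8^k$ at the start, and divide every $\Qb$, $\Kb$ and $\Vb$ by $4^k$. Each head's output is then multiplied by $(8^k/4^k)^3=8^k$, as is the residual term. So the network computes $8^k$ times its former output, and we divide by $8^k$ at the end.

Both rescalings are done by feedforward layers. The pair $\Yb\mapsto\Yb+c\relu(\Yb)$ and $\Yb\mapsto\Yb-c\relu(-\Yb)$ doubles $\Yb$ when $c=1$ and halves it when $c=-\frac12$. This adds $12k$ blocks, whose weights have Frobenius norm at most $\sqrt D$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

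\subsection{Entropy of the Transformer Class}

\begin{lemma}\label{lem:entropy}
Let $0<\varepsilon\le1\le R$. For every probability measure $\nu$ on inputs, $\cT(D,L,M,B,R)$ has an $\varepsilon$-net in $L^2(\nu)$ whose size $N$ satisfies $\log N\lesssim MD^2L^3\log(MDH)\log(HdR/\varepsilon)$.
\end{lemma}

The pseudo-dimension of a real function class is the largest $k$ for which some points $z_1,\dots,z_k$ and thresholds $c_1,\dots,c_k$ produce all $2^k$ patterns $(\mathbf 1\{f(z_i)>c_i\})_{i\le k}$. We use two classical facts.
\begin{itemize}
\item Any $p\ge1$ real polynomials of degree at most $q\ge1$ in $W$ variables realize at most $(8eqp)^W$ sign vectors in $\{-1,0,1\}^p$ \citep{warren,gj}.
\item A class of $[0,1]$-valued functions of pseudo-dimension $V$ has an $\varepsilon$-net of size at most $e(V+1)(2e/\varepsilon)^V$ in $L^1$ of any probability measure \citep{haussler}.
\end{itemize}

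\begin{proof}
Pad the outputs with zeros to length $Hd$, and view a network as a scalar function of its input and an output coordinate $j$. Fix $k$ such points, with thresholds. There are $W\lesssim LMD^2$ parameters, and each of the $2L$ layers evaluates at most $U=MH^2+DH\ge4$ ReLUs per point.

Partition $\R^W$ one layer at a time, by the signs of that layer's ReLU arguments. Suppose that on a cell the layer's inputs are polynomials of degree at most $q$ in the parameters. Then its ReLU arguments, and on each subcell its outputs, are polynomials of degree at most $3q+3$. Starting from $q=0$, all degrees stay below $\frac32 9^L$. Finally, whether coordinate $j$ of the projected output exceeds $c$ is determined by the signs of
\[
\|\ub\|^2-R_t^2,\qquad u_j-c,\qquad u_j,\qquad R_t^2u_j^2-c^2\|\ub\|^2 .
\]
So there are $2L+1$ refinements, each using at most $kU$ polynomials of degree at most $3\cdot9^L$ per cell. If all patterns occur, then $2^k\le(24e\,9^LkU)^{W(2L+1)}$. This forces
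\[
k\lesssim WL\big(L+\log(WU)\big)\lesssim MD^2L^3\log(MDH).
\]
Rescale the outputs from $[-R,R]$ to $[0,1]$, and apply the second fact to $\nu$ times the uniform law of $j$, at accuracy $\varepsilon^2/(4R^2Hd)$. Since $\|\sbb-\sbb'\|^2\le2R\sum_j|s_j-s'_j|$, the result is an $\varepsilon$-net in $L^2(\nu)$.
\end{proof}

\subsection{Combining the Bounds}

\paragraph{Approximation.}
Let $\tilde\sbb$ be the network of Theorem~\ref{thm:approx}, with raw output $\ub$. Projection is nonexpansive, so
\[
\|\tilde\sbb-\sbb^*\|\le\|\ub-\sbb^*\|+(\|\sbb^*\|-R_t)_+ .
\]
Evaluate this at $(\vb_t,\xb_\obs,t)$. We have $\E(1+\|\vb_t\|+\|\xb_\obs\|)^2\le3(1+Hd+\E\|\xb\|^2)\le9\omega^2$, so $\E\|\ub-\sbb^*\|^2\le9/n$. Given $\xb_\obs$, the vector $\sigma_t\sbb^*$ is centered Gaussian with covariance $\sigma_t^2\Cb_t^{-1}\preceq\Ib$. Gaussian concentration gives $\PP(\sigma_t\|\sbb^*\|>\sqrt{Hd}+a)\le e^{-a^2/2}$ for $a\ge0$, and hence
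\[
\E(\|\sbb^*\|-R_t)_+^2\le\sigma_t^{-2}\int_0^\infty2a\,e^{-(a+\sqrt{2\log n})^2/2}\dd a\le\frac{2}{n\sigma_t^2}.
\]
Moreover,
\begin{equation}\label{eq:J}
\int_{t_0}^T\sigma_t^{-2}\dd t=\log\frac{e^T-1}{e^{t_0}-1}\le J .
\end{equation}
It follows that $\cR(\tilde\sbb)\le22J/n$.

\paragraph{Early stopping and initialization.}
Suppose $\Ab^{-1}\Bb$ has eigenvalues $1+h_i$ with $|h_i|\le\frac12$. Then
\[
2\operatorname{KL}\big(\cN(\bb,\Bb)\,\|\,\cN(\ab,\Ab)\big)
=\sum_i\big(h_i-\log(1+h_i)\big)+\|\Ab^{-1/2}(\bb-\ab)\|^2
\le\sum_ih_i^2+\|\Ab^{-1/2}(\bb-\ab)\|^2 .
\]
Note that $\E\|\bmu_\cond\|^2\le\E\|\xb\|^2\le SHd$. For $P_{t_0}$ against $P$, we have $|h_i|\le t_0/\lambda\le n^{-1/2}$, and the expected mean term is at most $t_0^2SHd/\lambda\le Hd/n$. For $P_T$ against $\cN(\mathbf 0,\Ib)$, we have $|h_i|\le Se^{-T}=1/n$, and the expected mean term is at most $e^{-T}SHd=Hd/n$. By the Pinsker and Jensen inequalities,
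\[
\E\,\TV(P,P_{t_0})+\E\,\TV\big(P_T,\cN(\mathbf 0,\Ib)\big)\le2\sqrt{Hd/n}.
\]

\paragraph{Conclusion.}
The triangle inequality, Proposition~\ref{prop:oracle} and Lemma~\ref{lem:entropy} now give
\[
\E\,\TV(P,\hat P_{t_0})\lesssim\sqrt{\frac{Hd+J\,MD^2L^3\log(MDH)\log(nHdTR)}{n}} .
\]
Each of $J$ and the two logarithms is $\cO(\log(n\omega))$, and $MD^2L^3\lesssim H(d+d_e)^2(\kc\ko)^{3/2}\log^6(n\omega)$. \qed

\section{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

Write $g_\sbb=1\wedge\sqrt{q_\sbb}$. Step~1 bounds the total variation error by the mean of $g_\sbb$. Step~2 replaces this mean by a sample average, and Step~3 bounds the sample average. Networks depend continuously on their weights, so all suprema below are measurable.

\paragraph{Step 1: The capped error controls total variation.}
We claim that, for every fixed $\sbb\in\cT$, the output law $P^\sbb$ of the sampler satisfies
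\begin{equation}\label{eq:step1}
\E\,\TV(P_{t_0},P^\sbb)\le\E\,\TV\big(P_T,\cN(\mathbf 0,\Ib)\big)+5\,\E_\xb\, g_\sbb(\xb).
\end{equation}
By data processing, the first term pays for starting the sampler from $P_T$ instead. Condition on $\xb_\obs$. The reversed process $\bar\vb_u=\vb_{T-u}$ starts from $P_T$ and solves \eqref{eq:back} with score $\sbb^*$ \citep{anderson}. Along it, put
\[
m=\int_0^{T-t_0}\langle\sbb-\sbb^*,\mathrm d\bar\wb_u\rangle,\qquad A=\int_0^{T-t_0}\|\sbb-\sbb^*\|^2\dd u .
\]
The process is Gaussian with bounded mean and covariance, and $\sbb-\sbb^*$ has linear growth. So Novikov's condition holds on all sufficiently short intervals, and $\E e^{m-A/2}=1$ \citep[Corollary~3.5.14]{ks}. By Girsanov's theorem, under the density $e^{m-A/2}$ the process solves \eqref{eq:back} with score $\sbb$. That solution is unique, since $\sbb$ is bounded and locally Lipschitz. The total variation distance between the two terminal laws is therefore at most
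\[
\E(1-e^{m-A/2})_+\le\E(1\wedge|m|)+\E(1\wedge A).
\]
Stop the stochastic integral when its quadratic variation reaches $a^2$. It\^o's isometry and Chebyshev's inequality give
\[
\PP(|m|>a)\le\PP(A\ge a^2)+a^{-2}\E(A\wedge a^2)\le2\,\E\big(1\wedge(A/a^2)\big).
\]
Integrate over $a\in(0,1)$, using $\int_0^1 1\wedge(A/a^2)\dd a\le2(1\wedge\sqrt A)$. This gives $\E(1\wedge|m|)\le4\,\E(1\wedge\sqrt A)$, so the distance is at most $5\,\E(1\wedge\sqrt A)$. Finally, $\E[A\mid\xb]=q_\sbb(\xb)$, and $1\wedge\sqrt{\,\cdot\,}$ is concave. Jensen's inequality proves \eqref{eq:step1}.

\paragraph{Step 2: The capped error generalizes.}
Fix the sample. Let $\nu$ be the law of $(\alpha_t\xb^{(i)}_\miss+\sigma_t\zb,\xb^{(i)}_\obs,t)$, with $i$ and $t\in[t_0,T]$ uniform and $\zb$ standard Gaussian. Since $\sqrt{q_\sbb(\xb)}$ is an $L^2$ norm of $\sbb-\sbb^*$, the triangle inequality gives
\[
\frac1n\sum_{i=1}^n\big(g_\sbb(\xb^{(i)})-g_{\sbb'}(\xb^{(i)})\big)^2\le T\,\|\sbb-\sbb'\|_{L^2(\nu)}^2 .
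\]
So the $[0,1]$-valued class $\{g_\sbb\}$ has a $1/n$-net of size at most $N$ in the empirical $L^2$ norm. By symmetrization, its expected uniform deviation is at most twice its expected Rademacher average. By Massart's lemma, the Rademacher average of $N$ vectors in $[0,1]^n$ is at most $\sqrt{2\log N/n}$ \citep[Lemmas~26.2 and~26.8]{ssbd}. Hence
\begin{equation}\label{eq:step2}
\E\sup_{\sbb\in\cT}\Big[\E_\xb\, g_\sbb(\xb)-\frac1n\sum_{i=1}^ng_\sbb(\xb^{(i)})\Big]\le\frac2n+2\sqrt{\frac{2\log N}{n}} .
\end{equation}

\paragraph{Step 3: The in-sample error is small.}
Fix $t$ and draw independent standard Gaussian vectors $\zb_i$. Define the inputs and noises
\[
X_i=(\alpha_t\xb^{(i)}_\miss+\sigma_t\zb_i,\ \xb^{(i)}_\obs,\ t),\qquad \bxi_i=-\zb_i/\sigma_t-\sbb^*(X_i).
\]
Given $\xb^{(i)}_\obs$, the first entry of $X_i$ has covariance $\Cb_t$, and its covariance with $\zb_i$ is $\sigma_t\Ib$. Gaussian conditioning then shows that $\bxi_i\mid X_i\sim\cN(\mathbf 0,\sigma_t^{-2}\Ib-\Cb_t^{-1})$. So, given all inputs, the stacked vector $\bxi=(\bxi_i)_{i\le n}$ is centered Gaussian with covariance at most $\sigma_t^{-2}\Ib$.

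Put $\bdelta_\sbb=((\sbb-\sbb^*)(X_i))_{i\le n}$. Expanding the square in \eqref{eq:loss} gives
\[
n\big(\hL(\sbb)-\hL(\sbb^*)\big)=\int_{t_0}^T\E_\zb\big[\|\bdelta_\sbb\|^2-2\langle\bxi,\bdelta_\sbb\rangle\big]\dd t .
\]
For fixed $\sbb$ this has expectation $n\cR(\sbb)$. At the minimizer $\hat\sbb$, its expectation is therefore at most $n\inf_\cT\cR$. Writing $\|\bdelta\|^2=2(\|\bdelta\|^2-2\langle\bxi,\bdelta\rangle)+(4\langle\bxi,\bdelta\rangle-\|\bdelta\|^2)$, we obtain
\begin{equation}\label{eq:basic}
\E\sum_{i=1}^nq_{\hat\sbb}(\xb^{(i)})\le2n\inf_\cT\cR+\int_{t_0}^T\E\sup_{\sbb\in\cT}\big[4\langle\bxi,\bdelta_\sbb\rangle-\|\bdelta_\sbb\|^2\big]\dd t .
\end{equation}
The supremum is inside the integral, so dependence between different times plays no role.

Condition on the inputs and take a net for their empirical measure. Each $\bdelta_\sbb$ is within $(nHd)^{-1/2}$ of one of at most $N$ fixed vectors $\bdelta$, and then
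\[
4\langle\bxi,\bdelta_\sbb\rangle-\|\bdelta_\sbb\|^2\le F_{\bdelta}+\frac{4\|\bxi\|}{\sqrt{nHd}}+1,\qquad
F_{\bdelta}=4\langle\bxi,\bdelta\rangle-\tfrac12\|\bdelta\|^2 .
\]
The Gaussian moment generating function gives $\E\exp(\sigma_t^2F_{\bdelta}/16)\le1$. Summing over the net and applying Jensen's inequality yields $\E\max_{\bdelta}F_{\bdelta}\le16\sigma_t^{-2}\log N$. Also $\E\|\bxi\|\le\sqrt{nHd}/\sigma_t$. So the integrand in \eqref{eq:basic} is at most $21\sigma_t^{-2}\log N$. By \eqref{eq:J} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:step3}
\E\,\frac1n\sum_{i=1}^ng_{\hat\sbb}(\xb^{(i)})\le\sqrt{2\inf_\cT\cR+\frac{21J\log N}{n}} .
\end{equation}

Apply \eqref{eq:step1} to $\sbb=\hat\sbb$ with the training data fixed, and then take expectations. The bounds \eqref{eq:step2} and \eqref{eq:step3} complete the proof. \qed

\end{document}
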